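# A short proof of integrality for the ordering formulation of the cardinality-constrained subtree of a tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Gouveia and Requejo modelled the rooted subtrees with at most $K$ nodes of a depth-first numbered tree by variables that record the position of each selected node. Their main theorem says that the linear programming relaxation of this model has integer extreme points, and their argument projects a larger shortest path formulation onto it. We prove the theorem by a short induction that deletes the last node of the tree. The proof works with the given inequalities and the definition of an extreme point. It needs no auxiliary formulation, network flows, total unimodularity or duality.

**Keywords:** *subtree of a tree problem, cardinality constraint, extended formulations, ordering variables, integral polytopes*

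## 1 Introduction

Let $T=(V,E)$ be a tree with node set $V=\{0,1,\ldots,n\}$ and root $0$, let $f_i$ be the profit of node $i$, and let $K$ be a positive integer. The Cardinality Constrained Subtree of a Tree Problem (CSTP) asks for a subtree of largest total profit among those that contain the root and have at most $K$ nodes. We call such subtrees *feasible*. If $p_i$ is the predecessor of node $i\neq 0$, the problem reads

$$
\text{(CST)}\qquad \max\Big\{\sum_{i\in V} f_ix_i \;:\; x_0=1,\ \ x_i\le x_{p_i}\ (i\ne 0),\ \ \sum_{i\in V}x_i\le K,\ \ x\in\{0,1\}^V\Big\}.
$$

We write co(CSTP) for the convex hull of the feasible solutions of CST.

The CSTP is the tree knapsack problem with unit weights, so dynamic programming solves it in polynomial time (see, e.g., [3, 7]). Its polyhedral structure was studied by Magnanti and Wolsey [8] and by Aghezzaf et al. [1], who described co(CSTP) for $K=3$ and $K=4$. For general $K$, Agra et al. [2] gave an extended formulation with $\mathcal O(nK)$ "ordering" variables and $\mathcal O(nK)$ constraints, based on a depth-first numbering of $T$. Their main result [2, Theorem 3.4] is that its linear programming relaxation has integer extreme points.

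The argument of [2], which is the only earlier one we know of, has three steps. Subtrees are first encoded as paths in an auxiliary digraph. A path formulation with $\mathcal O(n^2K)$ three-indexed variables is then seen to be integral, following Gouveia [5]. Finally, its relaxation is projected onto that of the ordering formulation. The last step requires every fractional ordering solution to lift to a flow. The version of [2] available to us announces this projection result without giving its proof.

We prove the same theorem, for every depth-first numbered tree and every $K$, without any of these steps. The proof rests on two observations: (i) once the other variables are fixed, each variable of the last node ranges independently over an interval that starts at zero, and (ii) the constraints of the other nodes already guarantee that these intervals are nonempty, as one sees by adding them along a path of $T$. It follows that deleting the last node sends extreme points to extreme points, and that the deleted coordinates are integer linear combinations of the remaining ones.

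The geometric principle behind this induction is known. An integral polytope stays integral when one adds a coordinate that ranges between zero and a nonnegative integer affine function of the old coordinates. This is the "chimney" construction, and its iterates are called Nakajima polytopes (see [9], [4, Definition 4.2] and [6]). Treating the nodes one at a time in depth-first order is also familiar from the algorithms of [3, 7]. Our contribution is to notice that the inequalities of [2], as they stand, have this iterated form. We prove everything that we use.

Section 2 recalls the formulation and identifies its integer points. Section 3 contains the whole proof of the integrality theorem and takes from Section 2 only the definitions and property (1).

Throughout, $P(j)$ is the set of nodes on the path from $0$ to $j$, both ends included, and $l_j=|P(j)|$. Empty sums are zero.

## 2 The CSTP and the ordering formulation

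As in [2], the nodes are numbered by the Depth First Ordering (DFO). Thus every node $a$ and its descendants form a block of consecutive integers that begins with $a$. In particular $p_i<i$. Since the block of $p_i$ contains $i$, we also have

$$
p_i\in P(j)\quad\text{whenever } p_i\le j\le i. \tag{1}
$$

For $i\in V$ and $k=1,\ldots,K$, the variable $x_i^k$ is meant to equal $1$ when $i$ is the $k$-th smallest node of the subtree. The relaxation called SO-CST$_L$ in [2] maximizes $\sum_{i\in V}\sum_{k=1}^K f_ix_i^k$ subject to

$$
x_0^1=1, \tag{2}
$$

$$
\sum_{j=p_i+1}^{i}x_j^k\ \le\ \sum_{j=p_i}^{i-1}x_j^{k-1},\qquad i=1,\ldots,n,\quad k=2,\ldots,K, \tag{3}
$$

$$
x_i^k\ge 0,\qquad i\in V,\quad k=1,\ldots,K, \tag{4}
$$

$$
x_i^k=0,\qquad i\in V,\quad k<l_i\ \text{ or }\ k>i+1. \tag{5}
$$

Constraints (2), (3) and (4) correspond to (11), (15) and (16) of [2]. Equations (5) spell out the standing convention of that paper that impossible positions are fixed at zero. They include $x_0^k=0$ for $k\ge2$ and $x_i^1=0$ for $i\ge1$. Let $Q$ be the polyhedron defined by (2)–(5).

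The *ordering vector* of a feasible subtree with nodes $0=v_1<\cdots<v_s$ has $x_{v_k}^k=1$ for $k=1,\ldots,s$, and all its other entries are zero. The next proposition expresses the validity of the model, which is due to [2]. It is not used in the proof of integrality. We include it so that the description of co(CSTP) in Corollary 3.3 is also self-contained.

**Proposition 2.1** *The integer points of $Q$ are the ordering vectors of the feasible subtrees.*

*Proof.* An ordering vector satisfies (2) and (4). It satisfies (5) because $P(v_k)\subseteq\{v_1,\ldots,v_k\}\subseteq\{0,\ldots,v_k\}$. The left side of (3) is zero unless $k\le s$ and $p_i<v_k\le i$, in which case it is $1$. In that case $p_i$ belongs to the subtree by (1). Hence $p_i\le v_{k-1}<i$, and the right side is also $1$.

Conversely, let $x\in Q$ be integer and write $x^k=(x_0^k,\ldots,x_n^k)$. Then $x^1$ is the unit vector of node $v_1=0$. Let $k\ge 2$, so that $x_0^k=0$. If $x^{k-1}=0$, then (3) gives $x^k=0$. Suppose that $x^{k-1}$ is the unit vector of a node $v_{k-1}$ and that $x^k\ne0$. By (3), every $j$ with $x_j^k>0$ satisfies $p_j\le v_{k-1}<j$. If $v_k$ is the largest such $j$, they all lie in $\{p_{v_k}+1,\ldots,v_k\}$. So (3) for $i=v_k$ shows that $x^k$ is the unit vector of $v_k$.

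The nonzero entries of $x$ are therefore $x_{v_1}^1=\cdots=x_{v_s}^s=1$ for some $s\le K$, where $p_{v_k}\le v_{k-1}<v_k$ for $k=2,\ldots,s$. By (1), $p_{v_k}\in P(v_{k-1})$, and induction gives $P(v_k)\subseteq\{v_1,\ldots,v_k\}$. Thus $v_1,\ldots,v_s$ form a feasible subtree with ordering vector $x$. ∎

## 3 Integrality of the Formulation with Ordering Variables

A constraint with index $i$ involves only variables of the nodes $0,\ldots,i$. For $m=0,\ldots,n$, let $Q_m$ be the polyhedron, in the variables of the nodes $0,\ldots,m$, defined by (2) and by the constraints (3)–(5) with $i\le m$. Then $Q_n=Q$.

For $m\ge1$, write a vector of these variables as $(y,z)$, where $y$ collects the variables of the nodes $0,\ldots,m-1$ and $z^k=x_m^k$. Constraint (3) for $i=m$ becomes

$$
z^k\ \le\ u_m^k(y):=\sum_{j=p_m}^{m-1}y_j^{k-1}-\sum_{j=p_m+1}^{m-1}y_j^{k},\qquad k=2,\ldots,K. \tag{6}
$$

So $(y,z)\in Q_m$ if and only if $y\in Q_{m-1}$, $z\ge0$, the bounds (6) hold, and the coordinates of $z$ fixed by (5) are zero. The fixed coordinates always include $z^1$.

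**Proposition 3.1** *If $1\le m\le n$ and $y\in Q_{m-1}$, then $u_m^k(y)\ge0$ for $k=2,\ldots,K$.*

*Proof.* By (1), there is a path $p_m=i_0,i_1,\ldots,i_r=m-1$, with $r\ge0$, in which each node is the predecessor of the next. Add the inequalities (3) for $i=i_1,\ldots,i_r$. On each side the ranges of summation fit end to end, so

$$
\sum_{j=p_m+1}^{m-1}y_j^k\ \le\ \sum_{j=p_m}^{m-2}y_j^{k-1}.
$$

(For $r=0$ both sums are empty.) Hence $u_m^k(y)\ge y_{m-1}^{k-1}\ge0$. ∎

We can now prove the theorem of Agra et al. [2, Theorem 3.4].

**Theorem 3.2** *For every rooted tree numbered by the DFO and every $K\ge1$, all extreme points of the polyhedron $Q$ defined by (2)–(5) are integer.*

*Proof.* We prove the statement for $Q_m$ by induction on $m$. The set $Q_0$ is the single point $(1,0,\ldots,0)$.

Let $m\ge1$ and let $(\bar y,\bar z)$ be an extreme point of $Q_m$. If $\bar z^k>0$, then this coordinate is not fixed by (5), and so $k\ge2$. Moreover $\bar z^k=u_m^k(\bar y)$, since otherwise $\bar z^k$ alone could be moved slightly up and down without leaving $Q_m$. Hence $(\bar y,\bar z)=L(\bar y)$, where

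$$
L(y)=(y,z),\qquad z^k=\begin{cases}u_m^k(y)&\text{if }\bar z^k>0,\\[2pt] 0&\text{if }\bar z^k=0.\end{cases}
$$

The map $L$ is linear and injective, and has integer coefficients. By Proposition 3.1 it sends $Q_{m-1}$ into $Q_m$. If $\bar y$ were the midpoint of two distinct points of $Q_{m-1}$, then $L(\bar y)$ would be the midpoint of their distinct images in $Q_m$, which is impossible. So $\bar y$ is an extreme point of $Q_{m-1}$. By induction $\bar y$ is integer, and therefore so is $L(\bar y)=(\bar y,\bar z)$. ∎

We close with the consequence for which the formulation was designed in [2].

**Corollary 3.3** *The image of $Q$ under the map $x_i=\sum_{k=1}^Kx_i^k$, $i\in V$, is co(CSTP).*

*Proof.* The variables with $k=1$ are fixed, and (3)–(5) give $0\le x_i^k\le\sum_{j\in V}x_j^{k-1}$ for $k\ge2$. Thus $Q$ is bounded and is the convex hull of its extreme points. By Theorem 3.2 and Proposition 2.1, it is the convex hull of the ordering vectors of the feasible subtrees. The map sends each ordering vector to the incidence vector of its subtree. ∎

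## References

[1] E.H. Aghezzaf, T.L. Magnanti, and L.A. Wolsey. Optimizing constrained subtrees of trees. *Mathematical Programming*, 71:113–126, 1995.

[2] A. Agra, L. Gouveia, and C. Requejo. Extended formulations for the cardinality-constrained subtree of a tree problem. Short version, to which our theorem and equation numbers refer. We have not consulted the journal version, *Operations Research Letters*, 37:192–196, 2009.

[3] G. Cho and D.X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem. *INFORMS Journal on Computing*, 9:431–438, 1997.

[4] D.I. Dais, C. Haase, and G.M. Ziegler. All toric l.c.i.-singularities admit projective crepant resolutions. arXiv:math/9812025, 1998.

[5] L. Gouveia. Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. *INFORMS Journal on Computing*, 10(2):180–188, 1998.

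[6] C. Haase, A. Paffenholz, L.C. Piechnik, and F. Santos. Existence of unimodular triangulations – positive results. arXiv:1405.1687, 2014.

[7] D.S. Johnson and K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8:1–14, 1983.

[8] T.L. Magnanti and L.A. Wolsey. Optimal trees. In M.O. Ball, T.L. Magnanti, C.L. Monma, and G.L. Nemhauser, editors, *Network Models, Handbooks in Operations Research and Management Science, Vol. 7.* North-Holland, 1995.

[9] H. Nakajima. Affine torus embeddings which are complete intersections. *Tohoku Mathematical Journal*, 38:85–98, 1986.
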